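# A DINI THRESHOLD FOR SECOND-ORDER SENSITIVITY ANALYSIS IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Ward estimated the second-order contingent derivative of the perturbation map of a convex vector optimization problem under a derivability hypothesis. We determine how much smoothness of the weighted-sum optimal values can replace that hypothesis almost everywhere. We treat finite-dimensional problems with objective $(w,g(x,w))$, where $g$ is convex, continuously differentiable, and superlinear in $w$. Suppose that the Hessians of the optimal values with respect to the parameter $x$ have a modulus of continuity $\omega$, locally uniformly in the weight. If $\omega$ satisfies the Dini condition, then for almost every parameter and weight the estimate holds with equality in the directions tangent to the optimal path. With two objectives it holds in all directions. For every concave modulus violating the Dini condition, we construct a problem in which, for every parameter and almost every weight, the estimate is false in each nonzero direction tangent to the optimal path and vacuous in all other nonzero directions.

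*2020 Mathematics Subject Classification.* 90C29, 90C31, 49J53, 26B25.

*Key words and phrases.* Perturbation map, second-order contingent derivative, second-order derivability, normally minimal point, Dini condition.

## 1. Introduction

An efficient point of a convex vector optimization problem is usually found by minimizing a weighted sum of the objectives. When the problem depends on a parameter, each weight produces a scalar optimal value function, and together these functions determine the efficient frontier. It is natural to expect their second-order behavior to determine the second-order behavior of the frontier, at least for almost every weight. This paper finds the exact modulus of continuity at which that expectation becomes correct.

Let $n\ge1$, $m=d+1\ge2$ and $C=\mathbb R^m_+$. For a parameter $x\in\mathbb R^n$, consider the problem

$$\operatorname{Min}_C\ f(w,x):=(w,g(x,w))\quad\text{subject to } w\in\mathbb R^d, \tag{1.1}$$

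where $g$ is convex and continuously differentiable. Here the first $m-1$ objectives serve as coordinates on a smooth frontier. The feasible image and the perturbation map are

$$G(x)=f(\mathbb R^d,x),\qquad Q(x)=\operatorname{Min}_C G(x).$$

Tanino [12] related the first-order derivatives of such maps at normally minimal points of convex problems. Khan and Ward [8, Theorem 4.9] obtained the second-order inclusion

$$D^2Q(x,\bar y,u,\bar v)(\xi)\subset \operatorname{Min}_C D^2G(x,\bar y,u,\bar v)(\xi). \tag{1.2}$$

They assume that the spaces are finite dimensional, $x\in\operatorname{int}(\operatorname{dom}G)$, $\operatorname{gph}(G+C)$ is convex, $\bar y$ is normally minimal, and $\operatorname{gph}G$ is second-order derivable in the direction $(u,\bar v)$. The last assumption is absent from Tanino's theorem. Assumptions of the same kind, proto-differentiability and semi-derivability, appear in later work such as [13] and [2].

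Derivability of a convex set can fail at a point [3, Section 3.2]. Curvature even fails to exist at most points of a typical convex surface, in the sense of Baire category [14]. By Alexandrov's theorem [1], however, such points have surface measure zero. Almost every normal of a typical convex body belongs to a point of infinite curvature [11], where the second-order tangent sets in nonzero tangent directions are empty. A first-order almost everywhere theorem for convex-valued maps is given in [5]. These results do not decide whether (1.2) holds at the optimum selected by almost every pair of a parameter and a weight.

We show that the answer is governed by the condition

$$\int_0^1\frac{\omega(r)}{r}\,dr<\infty, \tag{1.3}$$

where $\omega$ is a modulus of continuity for the Hessians of the weighted-sum values with respect to $x$. Assume that $g$ is superlinear in $w$. Under (1.3), derivability holds along the optimal path for almost every parameter and weight, and (1.2) is then an equality between explicit hyperplanes. For each concave modulus violating (1.3), there is a problem in which, for almost every weight, the left side of (1.2) is a half-space and the right side is its boundary. That problem satisfies all the other hypotheses of Khan and Ward, and $\nabla g$ can be made locally Hölder continuous with any prescribed exponent below one.

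Section 2 fixes the terminology. Section 3 reduces (1.2) to a question about Taylor remainders and proves an almost everywhere inequality for them. Section 4 contains the positive theorem and the construction showing that it is sharp.

## 2. Preliminaries

We write $|E|$ for the Lebesgue measure of a set $E$. A point $y\in D\subset\mathbb R^m$ belongs to $\operatorname{Min}_CD$ if $D\cap(y-C)=\{y\}$. If $D+C$ is convex, such a point is *normally minimal* when every nonzero outer normal to $D+C$ at $y$ lies in $-\operatorname{int}C$ (see [12]).

**Definition 2.1** (see [8]). The second-order contingent set $T^2(S,z,\zeta)$ consists of the limits of sequences $(z_k)$ such that $z+t_k\zeta+t_k^2z_k\in S$ for some $t_k\downarrow0$. The set $S$ is *second-order derivable* at $z$ in direction $\zeta$ if each of these limits can be obtained along every sequence $t_k\downarrow0$. For a set-valued map $F$, the derivative $D^2F(x,\bar y,u,\bar v)$ is the map with graph $T^2(\operatorname{gph}F,(x,\bar y),(u,\bar v))$.

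We write $D^2F(\xi)$ when the point and the direction are understood.

Call $g:\mathbb R^n\times\mathbb R^d\to\mathbb R$ *admissible* if it is convex and $C^1$, and $g(x,w)/|w|\to\infty$ as $|w|\to\infty$ for each $x$. The optimal value for the weight vector $(\lambda,1)$ is

$$\varphi(x,\lambda)=\min_w\{\langle\lambda,w\rangle+g(x,w)\}. \tag{2.1}$$

This function is finite on $\mathbb R^n\times\mathbb R^d$, convex in $x$ and concave in $\lambda$, and hence locally Lipschitz. The minimizers in (2.1) are the supergradients of $\varphi(x,\cdot)$ at $\lambda$. By conjugacy,

$$g(x,w)=\max_\lambda\{\varphi(x,\lambda)-\langle\lambda,w\rangle\}, \tag{2.2}$$

and the unique maximizer is $-\nabla_wg(x,w)$. If $w$ is a minimizer in (2.1), the convex function $\varphi(\cdot,\lambda)$ is touched from above at $x$ by a differentiable function, so $\nabla_x\varphi(x,\lambda)=\nabla_xg(x,w)$. By a *weight* we mean a vector $\lambda\in(0,\infty)^d$.

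**Definition 2.2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. It is a *Dini modulus* if (1.3) holds. An admissible $g$ has *$C^{2,\omega}$ values* if each $\varphi(\cdot,\lambda)$ is $C^2$ and, on every bounded set, there is a constant $K$ with

$$\|\nabla_x^2\varphi(x,\lambda)-\nabla_x^2\varphi(x',\lambda)\|\le K\omega(|x-x'|).$$

In that case $\nabla_x\varphi$ and $\nabla_x^2\varphi$ are jointly continuous, being locally uniform limits of difference quotients.

**Definition 2.3.** A pair $(x,\lambda)$ is *regular* if (2.1) has a unique minimizer $\bar w$ and there is a $d\times n$ matrix $J$ such that:

(a) all minimizers at $(x+u,\lambda)$ equal $\bar w+Ju+o(|u|)$;

(b) $\nabla_x\varphi(x,\cdot)$ is differentiable at $\lambda$, with derivative $J^{\mathsf T}$;

(c) $\varphi(x,\cdot)$ has a second-order Taylor expansion at $\lambda$.

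At a regular pair put $\bar y=f(\bar w,x)$. The *path direction* over $u\in\mathbb R^n$ is $(u,\dot y(u))$, where

$$\dot y(u)=\big(Ju,\ \langle\nabla_x\varphi(x,\lambda),u\rangle-\langle\lambda,Ju\rangle\big)$$

is the derivative of the optimal objective vector when the weight is held fixed.

**Remark 2.4.** Almost every pair is regular. Indeed, the operator

$$\mathcal T(x,\lambda)=\{(\nabla_x\varphi(x,\lambda),-w): w\text{ is a minimizer in (2.1)}\}$$

associated with the finite saddle function $\varphi$ is maximal monotone [10, Chapter 12]. By Mignot's theorem [9], at almost every $z$ the set $\mathcal T(z)$ is a singleton and all elements of $\mathcal T(z')$ equal $\mathcal T(z)+A(z'-z)+o(|z'-z|)$ for some matrix $A$. This gives (a), the differentiability in (b), and, after integration, (c). The matrices in (a) and (b) are transposes, as one sees by evaluating a mixed second difference of $\varphi$ in the two possible orders.

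If a function $h$ is differentiable at $\lambda$, we denote its Taylor remainder by

$$\mathcal R[h]=h(\lambda+s)-h(\lambda)-h'(\lambda)s.$$

It is linear in $h$, and nonnegative when $h$ is convex.

## 3. Auxiliary results

Let $g$ be admissible, let $\lambda$ be a weight, let $\bar w$ be a minimizer at $(x,\lambda)$, and put $\bar y=f(\bar w,x)$. For a direction $(u,\bar v)$ with $\bar v=(v,v_m)\in\mathbb R^d\times\mathbb R$, set

$$\pi(\xi,y)=\langle(\lambda,1),y\rangle-\langle\nabla_x\varphi(x,\lambda),\xi\rangle,$$

$$q(t)=t^{-2}\{g(x+tu,\bar w+tv)-g(x,\bar w)-t\langle\nabla g(x,\bar w),(u,v)\rangle\}.$$

Let $q_-,q_+\in[0,\infty]$ be the lower and upper limits of $q$ as $t\downarrow0$.

**Lemma 3.1.** *The set $\operatorname{gph}(G+C)$ is convex and $\bar y$ is normally minimal. If $\pi(u,\bar v)\ne0$, then $D^2Q$ and $D^2G$ have empty values. If $\pi(u,\bar v)=0$, then*

$$D^2Q(\xi)=D^2G(\xi)=\{y: q_-\le\pi(\xi,y)\le q_+\},\qquad \operatorname{Min}_CD^2G(\xi)=\{y:\pi(\xi,y)=q_-\}.$$

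*In this case derivability of $\operatorname{gph}G$ and the inclusion (1.2) are each equivalent to $q_-=q_+$.*

*Proof.* Convexity follows from the convexity of the components of $f$. For $(x',w')$ near $(x,\bar w)$, the point $f(w',x')$ minimizes the strictly positive functional $(-\nabla_wg(x',w'),1)$ on $G(x')+C$. Hence, near $(x,\bar y)$, both $\operatorname{gph}Q$ and $\operatorname{gph}G$ agree with the graph of $g$, and $\operatorname{gph}(G+C)$ agrees with its epigraph. The outer normals to $G(x)+C$ at $\bar y$ are therefore the nonnegative multiples of $-(\lambda,1)$.

The tangent space of the graph is $\{\pi=0\}$, and second-order contingent sets are empty in all other directions. Since $g$ is $C^1$,

$$g(x+tu+t^2\xi,\bar w+tv+t^2y')=g(x+tu,\bar w+tv)+t^2\langle\nabla g(x,\bar w),(\xi,y')\rangle+o(t^2)$$

uniformly for bounded $(\xi,y')$. Thus $(\xi,y)$ is obtained along $t_k\downarrow0$ exactly when $q(t_k)\to\pi(\xi,y)$. The cluster values of the continuous function $q$ form the interval $[q_-,q_+]$. The assertions follow because $(\lambda,1)$ is strictly positive. $\square$

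We next express $q$ through the optimal values. At a regular pair of a problem with $C^{2,\omega}$ values, write

$$B(s)=-\mathcal R[\varphi(x,\cdot)]\ge0,\qquad Z(s)=\mathcal R[\nabla_x\varphi(x,\cdot)]=o(|s|),\qquad a(u)=\tfrac12\langle\nabla_x^2\varphi(x,\lambda)u,u\rangle.$$

**Lemma 3.2.** *In this situation $t^2q(t)=\max_s\Phi_t(s)$, where $\Phi_t$ is concave, its maximizer tends to $0$ with $t$, and*

$$\Phi_t(s)=-B(s)+t\langle Ju-v,s\rangle+t\langle Z(s),u\rangle+t^2(a(u)+o(1))\quad\text{as }(t,s)\to0. \tag{3.1}$$

*In particular, $q_-\ge a(u)$.*

*Proof.* By (2.2) we may take

$$\Phi_t(s)=\varphi(x+tu,\lambda+s)-\varphi(x,\lambda)-\langle s,\bar w+tv\rangle-t\langle\nabla_x\varphi(x,\lambda),u\rangle.$$

The maximizer is $-\nabla_wg(x+tu,\bar w+tv)-\lambda$, which tends to $0$. Taylor's formula in $t$ and the joint continuity of $\nabla_x^2\varphi$ give (3.1). The last assertion follows by taking $s=0$. $\square$

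In a path direction we have $v=Ju$, so the problem is to compare $Z$ with $\sqrt B$. Glaeser's inequality [7] bounds the derivative of a nonnegative function by its square root when the second derivative is bounded. It does not apply here, because $B$ involves $\nabla_\lambda\varphi$, which need not be twice differentiable in $x$. We shall prove a substitute that holds almost everywhere.

The first tool is a version for functions of the covering by Macbeath regions due to Ewald, Larman and Rogers [6]. Write $\Delta H(\mu;s)=H(\mu+s)+H(\mu-s)-2H(\mu)$.

**Lemma 3.3.** *Let $H$ be continuous and convex on a compact cube $\Lambda\subset\mathbb R^d$. For $\mu\in\operatorname{int}\Lambda$ put*

$$M(\mu)=\{s:\mu\pm s\in\Lambda,\ \Delta H(\mu;s)\le8\}.$$

*There are countably many points $\mu_i$ with $\sum_i|M(\mu_i)|\le17^d|\Lambda|$ such that, for every $\mu\in\operatorname{int}\Lambda$, some $i$ satisfies $\mu_i-\mu\in M(\mu)\subset16M(\mu_i)$.*

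*Proof.* The set $M(\mu)$ is the unit ball of a norm $\|\cdot\|_\mu$. After subtracting a supporting affine function at $\mu$, we have $0\le H\le8$ on $\mu+M(\mu)$. If $\|\mu'-\mu\|_\mu\le1/2$ and $\|s\|_\mu\le1/2$, then $\Delta H(\mu';s)\le16$, so $s/2\in M(\mu')$. Hence $\|\cdot\|_{\mu'}\le4\|\cdot\|_\mu$. If $\|\mu'-\mu\|_\mu\le1/8$, the roles of the points can then be exchanged, and the two norms agree within a factor $4$.

Choose a maximal disjoint family of sets $\mu_i+\frac1{17}M(\mu_i)$. They lie in $\Lambda$, which gives countability and the volume bound. Every set $\mu+\frac1{17}M(\mu)$ meets one of them. The norms at $\mu$ and $\mu_i$ then agree within a factor $16$, and $\|\mu_i-\mu\|_\mu\le\frac1{17}+\frac{16}{17}=1$. $\square$

In the next estimate it is essential that the exceptional measure is linear in $\delta$. Comparing gradients of nearby convex functions by integrating by parts along lines is an idea used in [4].

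**Lemma 3.4.** *Let $\Lambda\subset\mathbb R^d$ be a compact cube, $\delta>0$ and $0<\varepsilon\le1$. Let $F:[-2,2]\times\Lambda\to\mathbb R$ be convex in $\lambda$, with $F,F_\tau,F_{\tau\tau}$ continuous and $|F_{\tau\tau}|\le\delta$. For all $(\tau,\lambda)\in[-1,1]\times\Lambda$ outside a set of measure at most $c(d)\delta\varepsilon^{-2}|\Lambda|$, we have*

$$\big|\mathcal R[F(\tau',\cdot)]-\mathcal R[F(\tau,\cdot)]-(\tau'-\tau)\mathcal R[F_\tau(\tau,\cdot)]\big|\le\varepsilon\big(1+\mathcal R[F(\tau,\cdot)]\big) \tag{3.2}$$

*whenever $|\tau'|\le2$, $\lambda+s\in\Lambda$, and the three functions are differentiable at $\lambda$.*

*Proof.* Constants $c,c_1$ depend only on $d$. We may assume $\delta\le\varepsilon/18$, since otherwise the whole domain can be discarded. Put

$$H_\pm=F(\pm2,\cdot),\qquad H=H_++H_-,\qquad L(\tau,\cdot)=\tfrac{2+\tau}4H_++\tfrac{2-\tau}4H_-,\qquad U=F-L.$$

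Then $|U|\le2\delta$. For $|\tau|\le1$, second differences in $\lambda$ therefore satisfy

$$\tfrac14\Delta H-1\le\Delta F(\tau,\cdot)\le\Delta H+1. \tag{3.3}$$

Discard the null set of $\lambda$ which lie on $\partial\Lambda$ or at which $H_+$ or $H_-$ is not differentiable.

The left side of (3.2) is $|\mathcal R[V]|$, where

$$V=U(\tau',\cdot)-U(\tau,\cdot)-(\tau'-\tau)U_\tau(\tau,\cdot).$$

Since $|V|\le9\delta/2\le\varepsilon/4$, it suffices to prove

$$|\langle\nabla V(\lambda),s\rangle|\le\varepsilon/2\quad\text{whenever }\mathcal R[F(\tau,\cdot)]\le1. \tag{3.4}$$

Indeed, if this remainder equals $r>1$, convexity allows us to apply (3.4) to $s/r$.

*Step 1: localization.* Apply Lemma 3.3 to $H$. Let $(\tau,\lambda,s)$ satisfy the condition in (3.4), let $P$ be the affine function tangent to $F(\tau,\cdot)$ at $\lambda$, and put $\mu=\lambda+s/2$. The nonnegative convex function $F(\tau,\cdot)-P$ is $0$ at $\lambda$ and at most $1$ at $\lambda+s$. By (3.3), $s/2\in M(\mu)$. For the index $i$ associated with $\mu$, we obtain

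$$s,\ \lambda-\mu_i\in32M(\mu_i),$$

$$F(\tau,\mu_i)-P(\mu_i)\le\Delta F(\tau,\cdot)(\mu;\mu_i-\mu)+2\big(F(\tau,\mu)-P(\mu)\big)\le10.$$

It is enough to prove (3.4) for the triples assigned to one index $i$, outside a set of $(\tau,\lambda)$ of measure $c\delta\varepsilon^{-2}|M(\mu_i)|$.

Using an Auerbach basis, choose affine coordinates in which $\mu_i=0$ and $\pm e_l\in M(\mu_i)\subset[-1,1]^d$ for $l=1,\dots,d$. Unit volume in these coordinates corresponds to volume at most $c|M(\mu_i)|$. Subtract from $H_\pm$ supporting affine functions at $0$, and subtract their linear interpolation from $F$. This changes neither $U$ nor any remainder.

Now $H_\pm\ge0$, $H_\pm(0)=0$, and $H\le8$ on $M(\mu_i)$. Consequently $P(0)\ge-11$ and $P(\pm e_l)\le9$. All pairs under consideration therefore satisfy

$$\lambda\in K:=\Lambda\cap[-32,32]^d,\qquad|\partial_lF(\tau,\lambda)|\le20\quad(l=1,\dots,d). \tag{3.5}$$

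*Step 2: slopes of $H_\pm$.* We use an elementary observation. If two convex functions on an interval differ by at most $2\delta$ and one is $c$-Lipschitz, then the other is $(c+4)$-Lipschitz after pieces of length $\delta$ are removed from both ends. This follows from difference quotients with step $\delta$.

For fixed $\tau$, the points satisfying (3.5) on a line parallel to $e_l$ lie in an interval on which $F(\tau,\cdot)$ is $20$-Lipschitz. By the observation and Fubini's theorem, outside a set of measure $c\delta$ these pairs satisfy $|\partial_lL(\tau,\lambda)|\le24$ for every $l$.

Both numbers $\langle\nabla H_\pm(\lambda),\lambda\rangle$ are nonnegative, so each is at most $4\langle\nabla_\lambda L(\tau,\lambda),\lambda\rangle\le c$. The affine function tangent to $H_\pm$ at $\lambda$ is thus at least $-c$ at $0$ and at most $8$ at every $\pm e_l$. Hence

$$\lambda\in K':=\{\lambda\in K:|\partial_lH_\pm(\lambda)|\le c_1\text{ for all }l\}.$$

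*Step 3: an energy estimate.* On a line parallel to $e_l$, the set $K'$ lies in an interval of $K$ on which all $L(\tau,\cdot)$, $|\tau|\le2$, are $c_1$-Lipschitz. Remove pieces of length $2\delta$ from its ends and call the remaining, possibly empty, interval $I$. Let $U^\rho$ be the mollification of $U$ in the variable $\lambda_l$, with radius $\rho<\delta$. By the observation and the convexity of $F$ and $L$,

$$\sup_I|\partial_lU^\rho(\tau,\cdot)|+\int_I|\partial_l^2U^\rho(\tau,\cdot)|\le c\qquad(|\tau|\le2).$$

Also $U^\rho(\pm2,\cdot)=0$ and $|U^\rho_{\tau\tau}|\le\delta$. Integrating by parts first in $\tau$ and then in $\lambda_l$ gives

$$\int_I\int_{-2}^2(\partial_lU^\rho_\tau)^2=-\int_{-2}^2\int_I\partial_lU^\rho\,\partial_lU^\rho_{\tau\tau}\le\delta\int_{-2}^2\Big(2\sup_I|\partial_lU^\rho|+\int_I|\partial_l^2U^\rho|\Big)\le c\delta.$$

Moreover, $\max_{\tau'}|\partial_lU^\rho(\tau',\lambda)|^2\le4\int_{-2}^2(\partial_lU_\tau^\rho)^2\,d\tau$.

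Let $\rho\to0$ along a sequence. Mollified derivatives converge wherever the original derivative exists. By Fatou's lemma, Chebyshev's inequality and Fubini's theorem, outside a subset of $[-1,1]\times K'$ of measure $c\delta\varepsilon^{-2}$ we have

$$|\partial_lU_\tau(\tau,\lambda)|\le\frac{\varepsilon}{320d},\qquad|\partial_lU(\tau',\lambda)|\le\frac{\varepsilon}{320d}$$

for all $l$ and $\tau'$ for which these derivatives exist. Then $|\partial_lV(\lambda)|\le5\varepsilon/(320d)$. Since $s\in[-32,32]^d$, this proves (3.4). $\square$

We can now prove the substitute for Glaeser's inequality.

**Proposition 3.5.** *Let $\psi$ be defined on an open box in $\mathbb R\times\mathbb R^d$ and convex in $\lambda$, with $\psi,\psi_x,\psi_{xx}$ continuous. Assume that*

$$|\psi_{xx}|\le1,\qquad|\psi_{xx}(x,\lambda)-\psi_{xx}(x',\lambda)|\le\omega(|x-x'|)$$

*for a Dini modulus $\omega$. Then at almost every $(x,\lambda)$ for which $\psi(x,\cdot)$ and $\psi_x(x,\cdot)$ are differentiable at $\lambda$,*

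$$|\mathcal R[\psi_x(x,\cdot)]|\le6\sqrt{\mathcal R[\psi(x,\cdot)]}\quad\text{for all sufficiently small }s. \tag{3.6}$$

*Proof.* Work in a compact subset $I_0\times\Lambda_0$ of the box, where $I_0$ is an interval and $\Lambda_0$ is a cube. Put $t_k=2^{-k}$ and $x_k=t_k\lfloor x/t_k\rfloor$. Define functions of $\lambda$ by

$$\Theta_k=t_k^{-2}\{\psi(x_k+t_k,\cdot)+\psi(x_k-t_k,\cdot)\},\qquad A_k=\Theta_k-2t_k^{-2}\psi(x_k,\cdot).$$

Both $\Theta_k$ and $\Theta_k-A_k$ are convex. Fix a large integer $i_0\ge3$ and put $j_0=2^{i_0}$. Only finitely many functions $A_{j_0},\Theta_{j_0}$ occur, and they are Lipschitz on $\Lambda_0$. We may therefore divide $\Lambda_0$ into cubes $\Lambda$ so small that

$$|\mathcal R[A_{j_0}]|\le\tfrac12,\qquad\mathcal R[\Theta_{j_0}]\le20\qquad(\lambda,\lambda+s\in\Lambda). \tag{3.7}$$

Let $i\ge i_0$ and $j=2^i<k\le2j$. For each dyadic interval $[x_k,x_k+t_k)$ meeting $I_0$ and each cube $\Lambda$, consider

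$$F(\tau,\cdot)=t_k^{-2}\psi(x_k+\tau t_k,\cdot)+2\Theta_j-\tfrac12\tau^2A_j,\qquad|\tau|\le2.$$

This function is convex in $\lambda$, because its last two terms equal $(2-\tau^2/2)\Theta_j+(\tau^2/2)(\Theta_j-A_j)$. Since $A_j(\lambda)$ is a value of $\psi_{xx}(\cdot,\lambda)$ on $[x_j-t_j,x_j+t_j]$, we have $|F_{\tau\tau}|\le\omega(4t_j)$.

Apply Lemma 3.4 with $\varepsilon=\eta_k/43$, where $\eta_k=1$ for $k<2j$ and $\eta_{2j}=1/(4i^2)$. In the variables $(x,\lambda)$, the exceptional sets have total measure at most

$$c\,(|I_0|+2)\,|\Lambda_0|\sum_{i\ge i_0}(2^i+i^4)\,\omega\big(4\cdot2^{-2^i}\big). \tag{3.8}$$

Condition (1.3) gives $\sum_k\omega(4\cdot2^{-k})<\infty$. By Cauchy condensation, (3.8) tends to $0$ as $i_0\to\infty$. Discard also the null set of $\lambda$ which lie on the boundary of a cube, or at which $\psi(x',\cdot)$ is not differentiable for some dyadic $x'$. It remains to prove (3.6) at every other pair covered by the statement.

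Fix such a pair and an increment $s$ with $\lambda,\lambda+s$ in the same cube. Put $B=\mathcal R[\psi(x,\cdot)]$ and $Z=\mathcal R[\psi_x(x,\cdot)]$. Suppose that $j=2^i<k\le2j$, that $B\le t_k^2$, and that

$$|\mathcal R[A_j]|\le1,\qquad\mathcal R[\Theta_j]\le20. \tag{3.9}$$

For $\tau=(x-x_k)/t_k\in[0,1)$, we have $1+\mathcal R[F(\tau,\cdot)]\le43$. Thus, for $\tau'\in\{-1,0,1,2\}$, (3.2) gives

$$\left|\frac{\mathcal R[\psi(x_k+\tau't_k,\cdot)]}{t_k^2}-\frac B{t_k^2}-(\tau'-\tau)\frac Z{t_k}-\frac{(\tau'-\tau)^2}2\mathcal R[A_j]\right|\le\eta_k.$$

The first term is nonnegative. The choices $\tau'=-1$ and $\tau'=2$ therefore yield $|Z|\le3t_k$. The choices $\tau'=\pm1$ then yield $\mathcal R[\Theta_k]\le2(1+6+2+1)=20$. Taking the second difference at $\tau'=-1,0,1$ gives

$$|\mathcal R[A_k]-\mathcal R[A_j]|\le4\eta_k,$$

and the right side equals $i^{-2}$ when $k=2j$.

Since $\sum_{i\ge3}i^{-2}<1/2$, induction from (3.7) proves (3.9) for every $j=2^i\ge j_0$ with $B\le t_j^2$. Hence $|Z|\le3t_k$ for every $k>j_0$ with $B\le t_k^2$. If $B=0$, then $Z=0$. Otherwise, for small $s$, choose $k>j_0$ with $t_{k+1}<\sqrt B\le t_k$. This gives (3.6). $\square$

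## 4. Sensitivity analysis

We first show that a Dini modulus makes the derivability hypothesis automatic along the optimal path, for almost every parameter and weight.

**Theorem 4.1.** *Let $g$ be admissible with $C^{2,\omega}$ values, where $\omega$ is a Dini modulus. Then for almost every $(x,\lambda)\in\mathbb R^n\times(0,\infty)^d$, the set $\operatorname{gph}G$ is second-order derivable at $(x,\bar y)$ in every path direction $(u,\dot y(u))$, and in that direction*

$$D^2Q(\xi)=\operatorname{Min}_CD^2G(\xi)=\{y:\pi(\xi,y)=a(u)\}\quad\text{for all }\xi\in\mathbb R^n. \tag{4.1}$$

*If $m=2$, derivability and the first equality in (4.1) hold in every direction.*

*Proof.* Fix $\eta>0$ and all coordinates of $x$ except $x_l$. Cover the space of $(x_l,\lambda)$ by countably many bounded open boxes, on each of which $\partial_{x_l}^2\varphi$ is within $\eta^2$ of a constant $c$. On each box, apply Proposition 3.5 to

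$$\psi=\eta^{-2}(cx_l^2/2-\varphi),$$

using a constant multiple of $\omega$. At almost every regular pair this gives $|Z_l(s)|\le6\eta\sqrt{B(s)}$ for small $s$.

Use Remark 2.4 and Fubini's theorem, and let $\eta$ run through a null sequence. We find that almost every pair is regular and has the following property: for each $\eta>0$,

$$|Z(s)|\le\eta\sqrt{B(s)}\quad\text{for all sufficiently small }s.$$

Fix such a pair and let $v=Ju$. At the maximizer in Lemma 3.2, which tends to $0$, we eventually have

$$-B(s)+t\langle Z(s),u\rangle\le t^2\eta^2|u|^2/4.$$

Since $\eta$ is arbitrary, $q_+\le a(u)\le q_-$. Lemma 3.1 gives derivability and (4.1).

Now let $m=2$ and $v\ne Ju$. By regularity, $B(s)=\kappa s^2/2+o(s^2)$ for some $\kappa\ge0$. Formula (3.1) shows that, for every $\sigma\in\mathbb R$,

$$t^{-2}\Phi_t(t\sigma)\to-\kappa\sigma^2/2+(Ju-v)\sigma+a(u). \tag{4.2}$$

If $\kappa=0$, then $q(t)\to\infty$. If $\kappa>0$, these concave functions converge locally uniformly to a strictly concave quadratic, so their maxima converge. In both cases $q_-=q_+$, and Lemma 3.1 completes the proof. $\square$

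The next theorem shows that the Dini condition cannot be weakened.

**Theorem 4.2.** *Let $n\ge1$, $m\ge2$ and $0<\theta<1$, and let $\omega$ be a modulus violating (1.3). There is an admissible $g$ with $C^{2,\omega}$ values and locally $\theta$-Hölder gradient such that, for every $x$ and almost every weight $\lambda$, the following hold.*

(a) *The pair $(x,\lambda)$ is regular, and $\bar y$ is normally minimal.*

(b) *In every path direction with $u\ne0$, and for every $\xi$,*

$$D^2Q(\xi)=\{y:\pi(\xi,y)\ge a(u)\},\qquad\operatorname{Min}_CD^2G(\xi)=\{y:\pi(\xi,y)=a(u)\}.$$

(c) *In every direction that is not a path direction, $D^2Q$ has empty values.*

*Proof.* We first take $d=1$.

*Step 1: the construction.* Multiplying $\omega$ by a constant, assume $\omega(1)\le1$. Choose an even integer $b\ge\max\{16,4n+8\}$ with $(4b)^\theta\le b$. For $k\ge1$ put

$$\ell_k=b^{-k},\qquad\delta_k=\omega(\ell_k^2),\qquad S_k=1+\delta_1+\dots+\delta_k.$$

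Then $\delta_k\downarrow0$ and $S_k\le k+1$. The failure of (1.3) means that $S_k\to\infty$.

Let $r_k\ge1$ be the least integer with $p_k:=b^{-r_k}\le\delta_k/S_k$. The sequence $(r_k)$ is nondecreasing and unbounded, and $p_k>\delta_k/(bS_k)$. By the Abel–Dini theorem,

$$\sum_kp_k=\infty,\qquad\sum_kp_kS_k^{-1/8}<\infty. \tag{4.3}$$

For $1\le j\le2n$ define

$$T_{k,j}=\big[(j+1)\ell_{k+1},\ (j+1)\ell_{k+1}+p_k\ell_k\big)+\ell_k\mathbb Z,\qquad T_k=\bigcup_jT_{k,j}.$$

Thus $\lambda\in T_{k,j}$ when the base-$b$ digits of its fractional part in places $k+1,\dots,k+r_k$ are $j+1,0,\dots,0$. Consequently:

- if $k<l<k+r_k$, the sets $T_k$ and $T_l$ are disjoint;
- if $l\ge k+r_k$, the sets $T_{k,j}$ and $T_{l,j'}$ are independent events in $[0,1)$.

Put

$$h_{k,j}(\lambda)=\operatorname{dist}(\lambda,\mathbb R\setminus T_{k,j}),\qquad N_k(\lambda)=\#\{l<k:\lambda\in T_l\},\qquad\alpha_k=(N_k+2)^{-2}.$$

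The function $\alpha_k$ is constant on each interval of $T_{k,j}$, since $l+r_l\le k+r_k$ for $l<k$. At every point,

$$\sum_k\alpha_k\mathbf 1_{T_k}\le\sum_{i\ge2}i^{-2}<1. \tag{4.4}$$

Call the endpoints and midpoints of the intervals of the sets $T_{k,j}$ the *nodes of level $k$*. They form an $\ell_k$-periodic set with at most $6n$ points per period. Let $\Gamma_k$ be the convex piecewise linear function which vanishes near $0$ and whose slope increases by $1$ at each of these nodes.

Let $\gamma_1,\dots,\gamma_{2n}$ be the functions $\cos x_i,\sin x_i$ $(1\le i\le n)$, and put $\nu_k=2^k\sqrt{S_k}/\ell_k$. Define

$$\varphi_k(x,\lambda)=4^{-k}\ell_k\Big(\alpha_k(\lambda)\sum_{j=1}^{2n}h_{k,j}(\lambda)\gamma_j(\nu_kx)-\Gamma_k(\lambda)\Big),\qquad\varphi=|x|^2+\sum_{k\ge1}\varphi_k.$$

The series converges locally uniformly, as do the series of one-sided $\lambda$-derivatives.

*Step 2: convexity and smoothness.* Since $h_{k,j}\le p_k\ell_k$ and $p_kS_k\le\delta_k\le1$,

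$$|\nabla_x\varphi_k|\le2^{-k}\ell_k,\qquad\|\nabla_x^2\varphi_k\|\le\delta_k\alpha_k\mathbf 1_{T_k}. \tag{4.5}$$

By (4.4), each $\varphi(\cdot,\lambda)$ is $C^2$, and the eigenvalues of its Hessian lie in $[1,3]$.

We have $\nu_k\le\ell_k^{-2}$, so $\delta_k\le\omega(1/\nu_k)$. Concavity of $\omega$ gives

$$\|\nabla_x^2\varphi_k(x,\lambda)-\nabla_x^2\varphi_k(x',\lambda)\|\le\alpha_k\mathbf 1_{T_k}\,\delta_k\min\{2,\nu_k|x-x'|\}\le2\alpha_k\mathbf 1_{T_k}\,\omega(|x-x'|).$$

Hence $\nabla_x^2\varphi(\cdot,\lambda)$ has modulus $2\omega$ for every $\lambda$.

Away from the nodes, $\beta_k:=\partial_\lambda\nabla_x\varphi_k$ vanishes outside $T_k$, and

$$\beta_k=\pm2^{-k}\sqrt{S_k}\,\alpha_k\,(\nabla\gamma_j)(\nu_kx)\quad\text{on }T_{k,j}. \tag{4.6}$$

Thus $\nabla_x\varphi(x,\cdot)$ is an indefinite integral of $\beta=\sum_k\beta_k$. It is Lipschitz with constant $K=\sum_k2^{-k}\sqrt{S_k}$.

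Since $\alpha_k\le1/4$, the slope of $\varphi_k(x,\cdot)$ drops at each node of level $k$ by an amount between $\frac124^{-k}\ell_k$ and $\frac324^{-k}\ell_k$. In particular, $\varphi(x,\cdot)$ is concave. An open interval of length $r\ge2\ell_k$ contains at least $r/(2\ell_k)$ such nodes. Therefore supergradients $w,w'$ at $\lambda,\lambda'$ satisfy

$$|w-w'|\ge4^{-k-1}|\lambda-\lambda'|\quad\text{if }|\lambda-\lambda'|\ge2\ell_k. \tag{4.7}$$

Define $g$ by (2.2). By (4.7) the maximum exists and has a unique maximizer $\lambda(z)$, where $z=(x,w)$. The function $g$ is convex as a maximum of convex functions. It is superlinear in $w$ because $\varphi$ is finite, and its optimal value function is $\varphi$ by biconjugation.

The difference $\varphi(x,\cdot)-\varphi(x',\cdot)$ is $K|x-x'|$-Lipschitz. Hence (4.7) yields

$$|\lambda(z)-\lambda(z')|\le\max\{2\ell_k,\ 4^{k+1}(1+K)|z-z'|\}\quad\text{for every }k.$$

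Choosing $(4b)^{-k}$ comparable to $|z-z'|$ shows that $\lambda(\cdot)$ is locally $\theta$-Hölder. The vector $(\nabla_x\varphi(x,\lambda(z)),-\lambda(z))$ is a subgradient of $g$ at $z$, and it too is locally $\theta$-Hölder. A continuous selection of subgradients of a convex function is its gradient. Thus $g$ is admissible and has the stated smoothness.

*Step 3: proof of (a) and (c).* Fix $x$. If $\lambda$ is not a node of any level, the unique minimizer at $(x',\lambda)$ is $\sum_k\partial_\lambda\varphi_k(x',\lambda)$. By (4.6), it is $C^1$ in $x'$, with gradient $\beta$.

For almost every $\lambda$, the derivative of $\nabla_x\varphi(x,\cdot)$ also equals $\beta$. The slope of $\varphi(x,\cdot)$ is a monotone pure jump function, so its derivative vanishes almost everywhere. Hence, for almost every $\lambda$, the pair $(x,\lambda)$ is regular, with

$$Ju=\langle\beta,u\rangle,\qquad B(s)=o(s^2).$$

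By (4.2) with $\kappa=0$, we have $q(t)\to\infty$ whenever $v\ne Ju$. Lemma 3.1 gives (a) and (c).

For (b), it remains to show that $q_+=\infty$ and $q_-=a(u)$ when $u\ne0$ and $v=Ju$. Put $t_k=2^{-k}\ell_k$. Constants below may depend on $n$ and $b$.

*Step 4: the upper limit.* For each coordinate $i$ and each $k$, choose $j=j(k,i)$ such that $\gamma_j$ is $\cos x_i$ or $\sin x_i$ and $|(\partial_i\gamma_j)(\nu_kx)|\ge1/\sqrt2$.

For fixed $i$, the events $T_{k,j(k,i)}$ have probabilities $p_k$, and any two are disjoint or independent. The number of occurrences among the first $N$ therefore has variance at most its mean. By (4.3) and Chebyshev's inequality, almost every $\lambda$ belongs to infinitely many of these events.

The second part of (4.3) gives $\sum_kS_k^{-1/8}\mathbf 1_{T_k}<\infty$ almost everywhere. At such points $N_k=O(S_k^{1/8})$, and so $\alpha_k\sqrt{S_k}\to\infty$. Fix $\lambda$ with all these properties.

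Given $u\ne0$, choose $i$ with $u_i\ne0$, and let $k\to\infty$ through the indices with $\lambda\in T_{k,j(k,i)}$. By (4.6),

$$|\langle\beta_k,u\rangle|\ge2^{-k}\alpha_k\sqrt{S_k}\,|u_i|/\sqrt2.$$

For $k<l<k+r_k$ we have $\beta_l=0$ at $\lambda$. For all $l>k$ we have $\alpha_l\le\alpha_k$ and $S_l\le(1+l-k)S_k$. Since $r_k\to\infty$, it follows that $\sum_{l>k}|\beta_l|=o(2^{-k}\alpha_k\sqrt{S_k})$. Therefore

$$2^k\Big|\Big\langle\sum_{l\ge k}\beta_l,\ u\Big\rangle\Big|\to\infty. \tag{4.8}$$

A node of level $l<k$ is a multiple of $\ell_k$ plus one of $0$, $p_l\ell_l/2$, $p_l\ell_l$. Since $p_l\ell_l$ is a power of the even integer $b$, such a node lies in $[0,\ell_{k+1}]\cup\{\ell_k/2\}$ modulo $\ell_k$. On the other hand, $\lambda$ lies in $[2\ell_{k+1},(2n+2)\ell_{k+1})$ modulo $\ell_k$. Thus every $\varphi_l$ with $l<k$ is affine in its second variable on $[\lambda-\ell_{k+1},\lambda+\ell_{k+1}]$.

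For $s=\pm\ell_{k+1}$, only the levels $l\ge k$ contribute to the remainders. Counting their nodes and using (4.5), we obtain

$$B(s)\le9n|s|\sum_{l\ge k}4^{-l}(|s|+\ell_l)=O(t_k^2),\qquad Z(s)=-s\sum_{l\ge k}\beta_l+O(t_k).$$

For the appropriate sign of $s$, (3.1) and (4.8) give $t_k^{-2}\Phi_{t_k}(s)\to\infty$. Hence $q_+=\infty$.

*Step 5: the lower limit.* Define

$$Z_k^*(\lambda)=t_k^{-1}\int_{-3\ell_k}^{3\ell_k}|\beta(\lambda+\sigma)-\beta(\lambda)|\,d\sigma,$$

so that $|Z(s)|\le t_kZ_k^*(\lambda)$ for $|s|\le3\ell_k$.

The function $\beta_l$ is $1$-periodic, supported in $T_l$, and constant between consecutive nodes of level $l$. For $|\sigma|\le3\ell_k$ it follows that

$$\int_0^1|\beta_l(\lambda+\sigma)-\beta_l(\lambda)|\,d\lambda\le c\,2^{-l}\sqrt{S_l}\min\{p_l,b^{l-k}\}\le c\,2^{-l}\sqrt{\delta_l}\min\{1,4^{l-k}\}.$$

The last step uses $\min\{p_l,b^{l-k}\}\le\sqrt{p_l\min\{1,b^{l-k}\}}$ and $b\ge16$. Consequently

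$$\int_0^1Z_k^*\le c\sum_l2^{-|k-l|}\sqrt{\delta_l}\to0.$$

By Fatou's lemma, for almost every $\lambda$ there is a subsequence along which $Z_k^*(\lambda)\to0$. Along it, (3.1) becomes

$$\Phi_{t_k}(s)=-B(s)+t_k^2(a(u)+o(1))\quad\text{uniformly for }|s|\le3\ell_k.$$

Integrating (4.7) gives $B(\pm3\ell_k)\ge t_k^2/2$. Thus $\Phi_{t_k}(\pm3\ell_k)<\Phi_{t_k}(0)$ eventually, and by concavity the maximum is attained in $[-3\ell_k,3\ell_k]$. Hence $q(t_k)\le a(u)+o(1)$. Lemma 3.2 gives $q_-=a(u)$, and Lemma 3.1 proves (b).

*Step 6: more objectives.* Denote the function just constructed by $g_1$. For $d>1$ put

$$g(x,w)=g_1(x,w_1)+\sum_{l=2}^dg_1(0,w_l).$$

This function is admissible, and its optimal value is the corresponding sum of optimal values. The smoothness assertions and (a) follow, with $Ju=(\langle\beta,u\rangle,0,\dots,0)$.

The quotient $q$ is a sum of $d$ nonnegative quotients. For almost every weight, Step 3 shows that one of them tends to infinity whenever $v\ne Ju$. When $v=Ju$, all but the first vanish, and Steps 4 and 5 apply. $\square$

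Combining the two theorems gives the exact criterion.

**Corollary 4.3.** *Let $n\ge1$ and $m\ge2$, and let $\omega$ be a modulus. The following are equivalent.*

(a) *The modulus $\omega$ satisfies (1.3).*

(b) *For every admissible $g$ with $C^{2,\omega}$ values, the inclusion (1.2) holds in all path directions for almost every parameter and weight.*

For example, if $\omega(r)=(\log(1/r))^{-\gamma}$ near $0$, with $\gamma>0$, then (b) holds exactly when $\gamma>1$.

The following remarks show that two further restrictions in the theorems are needed.

**Remark 4.4.** Theorem 4.2 is false for $\theta=1$. By Alexandrov's theorem, $g$ has a second-order Taylor expansion outside a null set, and at such points $q$ converges in every direction. If $\nabla g$ is locally Lipschitz, the map $(x,w)\mapsto(x,-\nabla_wg(x,w))$ carries the exceptional set to a null set of pairs $(x,\lambda)$. Hence (1.2) holds in all directions at almost every pair.

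**Remark 4.5.** For $m\ge3$, Theorem 4.1 does not extend to all directions. Let $g_1,\varphi_1$ be the functions constructed above for $n=d=1$, and put

$$g(x,w)=g_1(w_1,w_2)+\sum_{l\ge3}w_l^2.$$

This function is admissible, and its optimal values do not depend on $x$. Its minimizer satisfies $\lambda_1=-\partial_x\varphi_1(w_1,\lambda_2)$. By Step 2, the map $(w_1,\lambda_2)\mapsto(\lambda_1,\lambda_2)$ is a Lipschitz bijection of $\mathbb R^2$, so it carries null sets to null sets. Theorem 4.2 therefore gives, for almost every weight, a direction with $u=0$ in which (1.2) fails.

We also record a consequence for weak minimality.

**Remark 4.6.** In Theorem 4.2 the map $G$ has the Aubin property, since $g$ is locally Lipschitz. The weak perturbation map agrees with $Q$ near $(x,\bar y)$, and the weakly minimal points of the half-space in (b) form its boundary. Thus derivability cannot be omitted from [8, Theorem 4.12], even almost everywhere. The example also shows that [8, Theorem 4.19], which deduces the weak inclusion from the Aubin property in finite dimensions, requires an additional hypothesis.

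## 5. Conclusion

For admissible problems of the form (1.1), a modulus of continuity for the Hessians of the weighted-sum values guarantees the Khan–Ward inclusion along the optimal path, for almost every parameter and weight, exactly when it is a Dini modulus. For every other modulus, the inclusion can be false or vacuous in each nonzero direction, at every parameter and almost every weight. Our positive theorem uses the differentiability of the frontier, and we have not treated frontiers with corners.
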